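# Learning the Truth Vector in Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Truth discovery aggregates the reports of $n$ sources of unknown reliability into one vector in $\mathbb{R}^d$. Its standard optimization model asks for a point of minimum entropy based geometric variance. The known $(1+\epsilon)$-approximation algorithms treat $\epsilon$ as a constant, and they either restrict the spread of the input or take nearly quadratic time. We give optimal algorithms for arbitrary inputs and show that the complexity has a sharp threshold at $\epsilon_n=(\lambda/\ln n)^2$, where $\lambda=0.6627\ldots$ is the Laplace limit. For fixed $\gamma\in(0,1)$ and $c>0$, the randomized time complexity is $\Theta(d/\epsilon)$ when $\epsilon\ge(1+\gamma)\epsilon_n$, and $\Theta(nd)$ when $n^{-c}\le\epsilon\le(1-\gamma)\epsilon_n$. In particular, constant accuracy costs only $O(d)$ time. We also give a deterministic algorithm that is linear in $nd$ and logarithmic in $1/\epsilon$. A key fact is that the objective, once the weights are eliminated, is strongly convex for all $n\ge 8$.

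**Keywords:** Truth Discovery, Entropy, Sublinear Algorithm, Strong Convexity, Lower Bound

## 1. Introduction

When several sources describe the same objects, their reports often disagree, and averaging them ignores the fact that some sources are better than others. Truth discovery methods therefore estimate a weight for each source together with the aggregated answer. The survey [1] describes many such methods and their applications.

We study the model of Li *et al.* [2]. Ding, Gao and Xu [3] and Ding and Xu [4] gave the first algorithms with a quality guarantee for it. Their work leaves open whether linear time is possible on every input, whether the dependence on the accuracy can be made mild, and whether the whole input has to be read. This paper answers all three questions.

### 1.1. Problem Formulation and Existing Approaches

All logarithms are natural. Different sources may report the same vector.

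**Definition 1 (Truth Discovery [2, 4]).** *Given $P=(p_1,\dots,p_n)$ with $p_i\in\mathbb{R}^d$, choose a truth vector $x\in\mathbb{R}^d$ and weights $w_1,\dots,w_n$ to minimize*

$$\sum_{i=1}^n w_i\|x-p_i\|^2\quad\text{subject to}\quad\sum_{i=1}^n e^{-w_i}=1. \tag{1}$$

The weights can be eliminated. For $s_1,\dots,s_n\ge0$ with sum $S$, let $\Phi(s)=\sum_i s_i\log(S/s_i)$, where terms with $s_i=0$ are zero. The next lemma is Gibbs' inequality.

**Lemma 1 ([2]).** *$\Phi(s)$ is the infimum of $\sum_i w_is_i$ over all weights feasible for (1). If every $s_i$ is positive, it is attained at $w_i=\log(S/s_i)$.*

Thus (1) amounts to minimizing the **entropy based geometric variance** [4]

$$f(x)=\Phi\big(\|x-p_1\|^2,\dots,\|x-p_n\|^2\big).$$

By Lemma 1, $\Phi$ is nondecreasing in each variable and $\Phi(s)\le S\log n$. Projecting onto the convex hull of $P$ does not increase the continuous function $f$, so a minimizer $x^*$ exists. We write $Opt=f(x^*)$ and call $x$ a $(1+\epsilon)$-approximation if $f(x)\le(1+\epsilon)Opt$. As in [4], an algorithm outputs the truth vector, and the weights are then given by Lemma 1.

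**Existing approaches.** Let $\Delta$ be the ratio of the largest to the smallest pairwise distance in $P$. The main theorem of Ding and Xu [4, Theorem 6] gives a $(1+\epsilon)$-approximation in $\tilde O(nd)$ time with constant probability, provided that $\epsilon$ is fixed and $\Delta=\tilde O(\sqrt n)$. The time becomes $O(nd)$ if in addition $d=n^{\Omega(1)}$. Their bound on the number of candidate solutions is exponential in $\epsilon^{-8}$. Huang, Ding and Xu [5] removed the restriction on $\Delta$ at the price of nearly quadratic time, again with constant success probability. To our knowledge these are the best previous bounds. Li, Xu and Ye [6] treat a different, probabilistic objective.

In practice (1) is solved by alternating minimization [2, 7], whose error analysis is mentioned as an open problem in [4]. The problem has been regarded as non-convex, and [4] gives a non-convex instance with $n=2$.

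**Related techniques.** Our sublinear algorithm builds on the sample mean, which was analyzed by Inaba, Katoh and Imai [8]. For the ordinary mean, $\Theta(1/\epsilon)$ sampled points are necessary and sufficient [8, 9, 10]. Our high accuracy algorithm borrows three ideas:

- It starts by averaging after one far point is discarded, as in [4, Algorithm 1].
- It uses a decreasing smoothing parameter, as in iteratively reweighted least squares [11].
- Its randomized version uses the variance reduction of Johnson and Zhang [12]. Hannah *et al.* [13] showed that this method can gain a factor $n^{\Omega(1)}$ per pass on smooth, well conditioned finite sums.

The bounds of [12, 13] do not apply to $f$ directly, since its gradient is not Lipschitz.

### 1.2. Preliminaries and Our Main Results

We work in the real RAM model. Reading one coordinate, drawing a random index, and evaluating an elementary function each take unit time. Throughout,

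$$L=\log n,\qquad \lambda=\max_{t\ge0}\frac{t}{\cosh t}=0.6627\ldots,\qquad \epsilon_n=\frac{\lambda^2}{L^2}.$$

Fix any $\gamma\in(0,1)$. We distinguish two cases for the accuracy $\epsilon\in(0,1)$.

- **Case 1.** $\epsilon\ge(1+\gamma)\epsilon_n$.
- **Case 2.** $\epsilon\le(1-\gamma)\epsilon_n$.

**Theorem 1.** *Let $n\ge8$ and $d\ge1$. The following statements hold with no assumption on the input points.*

*(a) In case 1, a $(1+\epsilon)$-approximation can be found with probability at least $9/10$ in $O(d/\epsilon)$ time. The hidden constant depends only on $\gamma$.*

*(b) For every $\epsilon\in(0,1)$, a $(1+\epsilon)$-approximation can be found by an always correct randomized algorithm, and by a deterministic algorithm, in*

$$O\Big(nd\Big(1+\frac{\log(1/\epsilon)}{\log n}\Big)\Big)\ \text{expected time}\quad\text{and}\quad O\Big(nd\Big(1+\frac{\log(1/\epsilon)}{\log\log n}\Big)\Big)\ \text{time},$$

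*respectively. The hidden constants are absolute.*

*(c) Let $n$ be sufficiently large in terms of $\gamma$. Any algorithm that finds a $(1+\epsilon)$-approximation with probability at least $2/3$ on every input reads, on some input, an expected $\Omega(d/\epsilon)$ coordinates in case 1 and at least $nd/3$ coordinates in case 2. For $\epsilon\le1/2$, any deterministic algorithm reads at least $nd/2$ coordinates on some input.*

So the complexity jumps from $\Theta(d\log^2n)$ to $\Theta(nd)$ as $\epsilon$ crosses $\epsilon_n$. It then stays at $\Theta(nd)$ down to any inverse polynomial accuracy. The deterministic bound is optimal for $(\log n)^{-O(1)}\le\epsilon\le1/2$. Instances with $n\le7$ can be solved deterministically in $O(d+\epsilon^{-6})$ time (Section 6.2).

We will use the following folklore identity and two elementary inequalities.

**Lemma 2 ([4, Lemma 2]).** *Let $w_i\ge0$, $W=\sum_iw_i>0$ and $\bar p=\sum_iw_ip_i/W$. Then $\sum_iw_i\|x-p_i\|^2=W\|x-\bar p\|^2+\sum_iw_i\|\bar p-p_i\|^2$ for every $x$.*

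**Lemma 3.** *For $r\ge0$, we have $\log(1+r^2)\le r$ and $r|\log r^2|\le\lambda(1+r^2)$.*

*Proof.* The derivative of $\log(1+r^2)$ is at most $1$, which gives the first inequality. For the second, $2r|\log r|\le2\lambda r\cosh(\log r)=\lambda(1+r^2)$. □

Section 2 proves convexity. Sections 3, 4 and 5 prove parts (a), (b) and (c) of Theorem 1.

## 2. Convexity of the Entropy Based Geometric Variance

If all input points coincide, then $f(x)=nL\|x-p_1\|^2$. In this section we assume that they do not.

The optimal weight of a source tends to infinity as $x$ approaches it, so we also consider smoothed objectives. For $\tau\ge0$, define

$$s_{i,\tau}(x)=\|x-p_i\|^2+\tau^2,\qquad S_\tau=\sum_is_{i,\tau},\qquad w_{i,\tau}=\log\frac{S_\tau}{s_{i,\tau}},\qquad W_\tau=\sum_iw_{i,\tau},$$

$$f_\tau=\sum_iw_{i,\tau}s_{i,\tau},\qquad G_\tau(x)=\sum_iw_{i,\tau}(x)\,(x-p_i).$$

We omit the subscript when $\tau=0$. In that case the terms of $f$ and $G$ with $x=p_i$ are zero. Jensen's inequality gives, as in [4, Lemma 7],

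$$W_\tau(x)\ge nL. \tag{2}$$

**Lemma 4.** *For $\tau\ge0$, the function $f_\tau$ is continuously differentiable and $\nabla f_\tau=2G_\tau$. If $\tau>0$ or $x\notin P$, the Jacobian $J_\tau(x)$ of $G_\tau$ is symmetric and satisfies*

$$(W_\tau(x)-2n)I\preceq J_\tau(x)\preceq W_\tau(x)I. \tag{3}$$

*Proof.* Write $f_\tau=S_\tau\log S_\tau-\sum_is_{i,\tau}\log s_{i,\tau}$ and $y_i=x-p_i$. The function $\|y\|^2\log\|y\|^2$ is continuously differentiable, with gradient zero at the origin. Hence

$$\nabla f_\tau=2\sum_i\big((\log S_\tau+1)-(\log s_{i,\tau}+1)\big)y_i=2G_\tau.$$

Differentiating again gives

$$J_\tau=W_\tau I+\frac{2}{S_\tau}\Big(\sum_iy_i\Big)\Big(\sum_iy_i\Big)^T-2\sum_i\frac{y_iy_i^T}{s_{i,\tau}}.$$

For a unit vector $v$, put $a_i=\langle v,y_i\rangle$. By Cauchy–Schwarz,

$$0\le\frac{(\sum_ia_i)^2}{S_\tau}\le\sum_i\frac{a_i^2}{s_{i,\tau}}\le n.$$

This proves (3). □

**Theorem 2.** *For $n\ge8$ and $\tau\ge0$, the function $f_\tau$ is $2n(L-2)$-strongly convex. In particular it has a unique minimizer $x_\tau^*$, and for every $x$,*

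$$f_\tau(x)\ge f_\tau(x_\tau^*)+n(L-2)\|x-x_\tau^*\|^2,\qquad\|G_\tau(x)\|\ge n(L-2)\|x-x_\tau^*\|. \tag{4}$$

*For each $2\le n\le7$ there is an instance on which $f$ is not convex.*

*Proof.* Note that $\log8>2$. For $\tau>0$, (2) and (3) show that $f_\tau(x)-n(L-2)\|x\|^2$ is convex. Convexity passes to the pointwise limit $\tau\to0$. The inequalities (4) are standard consequences of strong convexity.

For the last claim, put $\lfloor n/2\rfloor$ points at $-1$ and the others at $1$ on the real line. Then $J(0)=n(L-2)+2(n\bmod2)/n$, which is negative for $n=2,\dots,7$. □

One consequence concerns the method used in practice. Its proof is in the Appendix.

**Corollary 1.** *Let $n\ge8$. If no iterate of alternating minimization, $x_{k+1}=\sum_iw_i(x_k)p_i/W(x_k)$, is an input point, then the iterates converge to the global optimum $x^*$.*

We also need to bound the effect of smoothing.

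**Lemma 5.** *For all $x$ and all $\tau>0$,*

$$\|G_\tau(x)-G(x)\|\le2n\tau,\qquad f_\tau(x)\le f(x)+n\tau^2\Big(1+\log\Big(n+\frac{S(x)}{\tau^2}\Big)\Big).$$

*Proof.* Let $r_i=\|x-p_i\|$ and $S=S(x)$. Indices with $r_i=0$ contribute to neither $G$ nor $G_\tau$. For the others,

$$w_{i,\tau}-w_i=\log(1+n\tau^2/S)-\log(1+\tau^2/r_i^2).$$

By Lemma 3 and $\sum_ir_i\le\sqrt{nS}$,

$$\|G_\tau-G\|\le\sum_{i:\,r_i>0}r_i\Big(\tau\sqrt{n/S}+\frac{\tau}{r_i}\Big)\le2n\tau.$$

Since $\partial\Phi/\partial s_i=\log(\sum_js_j/s_i)$, we also have

$$f_\tau(x)-f(x)=\int_0^{\tau^2}\sum_i\log\frac{S+n\eta}{r_i^2+\eta}\,d\eta\le n\int_0^{\tau^2}\log\frac{S+n\tau^2}{\eta}\,d\eta.$$

Evaluating the last integral gives the second claim. □

## 3. A Sublinear Time $(1+\epsilon)$-Approximation for Case 1

Let $\psi(y)=y\log\|y\|^2$, with $\psi(0)=0$.

**Synopsis.** In suitable units, the optimum is close to the mean of the typical points shifted by $-u/\Lambda$. Here $u$ is an average of $\psi$, which can be estimated from a sample and has norm at most $2\lambda+o(1)$. The number $\Lambda=\log S$ cannot be estimated, because one unseen outlier can make it arbitrarily large. However, $1/\Lambda$ always lies in $[0,1/L]$. Using the midpoint of this interval leaves an error of about $\lambda/L$.

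---

**Algorithm 1** Corrected sample mean

**Input:** $P$ and a sample size $m$.

1. Draw $y_1,\dots,y_m$ from $P$ independently and uniformly.
2. Compute $\hat\mu=\frac1m\sum_jy_j$ and $\hat u=\frac1m\sum_j\psi(y_j-\hat\mu)$.
3. Output $\hat x=\hat\mu-\hat u/(2L)$.

---

**Theorem 3.** *There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$ and $1\le m\le L^3$, Algorithm 1 runs in $O(md)$ time and with probability at least $9/10$ satisfies*

$$f(\hat x)\le\Big(1+\Big(\frac{\lambda}{L}+\frac{C}{\sqrt m}\Big)^2\Big)Opt.$$

In the proof of this theorem, $n$ is large and all hidden constants are absolute. If $Opt=0$, then at least $n-1$ input points equal $x^*$. With probability at least $1-m/n$ all samples are then $x^*$, and $\hat x=x^*$. So we assume $Opt>0$.

**Normalization.** Algorithm 1 commutes with translations. It also commutes with scalings, because $\sum_j(y_j-\hat\mu)=0$. Translate so that $x^*=0$, and write $r_i=\|p_i\|$, $S=S(0)$ and $w_i=w_i(0)$.

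The continuous function $z\mapsto nz\log(S/z)$ tends to $0$ as $z\to0$ and equals $SL\ge Opt$ at $z=S/n$. It therefore equals $Opt$ at some $z\in(0,S/n]$. Divide all points by $\sqrt z$. In the new units,

$$\Lambda:=\log S\ge L,\qquad w_i=\Lambda-\log r_i^2,\qquad Opt=\sum_iw_ir_i^2=n\Lambda,\qquad\sum_iw_ip_i=0. \tag{5}$$

The last equation says that $G(0)=0$.

**Lemma 6.** *If $t>0$ and $\|x\|\le t$, then*

$$\frac{f(x)}{Opt}\le1+t^2\Big(1+\frac{5+\log(1+t^{-2})}{L}\Big).$$

*Proof.* Apply Lemma 1 with the feasible weights $w_{i,t}(0)$:

$$f(x)\le\sum_iw_{i,t}(0)\big(r_i^2+\|x\|^2\big)+2\langle x,G_t(0)\rangle\le f_t(0)+2t\|G_t(0)\|.$$

Lemma 5 gives $\|G_t(0)\|\le2nt$. Since $n\le S$, it also gives $f_t(0)\le Opt+nt^2(1+\Lambda+\log(1+t^{-2}))$. Divide by $Opt=n\Lambda$ and use $\Lambda\ge L$. □

Call a source *far* if $r_i>L^2$, and *near* otherwise. Let $X$ be the point of a uniformly random near source, and let $u=\mathbb{E}\psi(X)$.

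**Lemma 7.** *There are at most $3n/L^4$ far sources. Moreover,*

$$\mathbb{E}\|X\|^2\le1+O\Big(\frac{\log L}{L}\Big),\qquad\|u\|\le2\lambda+O\Big(\frac{\log L}{L}\Big),\qquad\Big\|\mathbb{E}X-\frac u\Lambda\Big\|\le\frac{2}{L^2}.$$

*Proof.* For large $n$ we have $L^4\le S/4$ and $4\log L\le\Lambda/2$. The function $g(z)=z\log(S/z)$ is concave, increases on $(0,S/4]$, and satisfies $g(S/4)=g(S/2)$. Hence $g(z)\ge g(L^4)\ge L^4\Lambda/2$ on $[L^4,S/2]$.

Since $\sum_ig(r_i^2)=n\Lambda$, at most $2n/L^4$ of the values $r_i^2$ lie in this interval. At most one exceeds $S/2$. So there are at most $2n/L^4+1\le3n/L^4$ far sources.

Let $n'\ge n(1-3/L^4)$ be the number of near sources. Each has weight at least $\Lambda-4\log L$, so (5) gives

$$\mathbb{E}\|X\|^2\le\frac{n}{n'}\cdot\frac{\Lambda}{\Lambda-4\log L}=1+O\Big(\frac{\log L}{L}\Big).$$

Lemma 3 gives $\|u\|\le\lambda(1+\mathbb{E}\|X\|^2)$, which proves the second bound.

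Finally, the last equation of (5) can be written as $n'(\Lambda\,\mathbb{E}X-u)=-\sum_{i\text{ far}}w_ip_i$. The right side has norm at most $L^{-2}\sum_iw_ir_i^2=n\Lambda/L^2$. Dividing by $n'\Lambda$ proves the third bound. □

**Lemma 8.** *If $\|y\|,\|y'\|\le2L^2$, then $\|\psi(y)-\psi(y')\|\le O(\log L)\|y-y'\|+2/L$.*

*Proof.* Let $\tilde\psi(y)=y\log(\|y\|^2+L^{-2})$. By Lemma 3, $\|\tilde\psi(y)-\psi(y)\|\le1/L$ for all $y$. The Jacobian of $\tilde\psi$ has norm at most $|\log(\|y\|^2+L^{-2})|+2$, which is $O(\log L)$ on the ball of radius $2L^2$. □

*Proof (of Theorem 3).* The running time is clear. By Lemma 7, the sample contains a far source with probability at most $3m/L^4\le3/L$. Condition on this not happening. The $y_j$ are then independent copies of $X$.

Since $\|X\|\le L^2$, we have $\|\psi(X)\|\le1+4\|X\|\log L$. Independence gives

$$\mathbb{E}\|\hat\mu-\mathbb{E}X\|^2=O\Big(\frac1m\Big),\qquad\mathbb{E}\Big\|\frac1m\sum_j\psi(y_j)-u\Big\|^2=O\Big(\frac{\log^2L}{m}\Big).$$

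By Markov's inequality, with conditional probability at least $19/20$ neither squared error exceeds $40$ times its bound. The total failure probability is at most $3/L+1/20\le1/10$.

Assume that no failure occurs. Lemma 7 and $L^{-2}\le m^{-1/2}$ give $\|\hat\mu-u/\Lambda\|=O(m^{-1/2})$, and so $\|\hat\mu\|=O(L^{-1}+m^{-1/2})$. Both $y_j$ and $y_j-\hat\mu$ have norm at most $2L^2$. Lemma 8 therefore yields

$$\|\hat u-u\|=O\big((L^{-1}+m^{-1/2})\log L\big).$$

We have $L^{-2}\log L\le L^{-3/2}\le m^{-1/2}$ and $|1/\Lambda-1/(2L)|\le1/(2L)$. Using Lemma 7 again,

$$\|\hat x\|\le\Big|\frac1\Lambda-\frac1{2L}\Big|\,\|u\|+O(m^{-1/2})\le t:=\frac\lambda L+\frac{C_1}{\sqrt m}$$

for an absolute constant $C_1$. As $t\ge\lambda/L$, Lemma 6 gives $f(\hat x)/Opt\le1+t^2(1+O(L^{-1}\log L))$. Since $tL^{-1}\log L=O(m^{-1/2})$, the last factor is absorbed by enlarging $C_1$. □

*Proof (of Theorem 1(a)).* Take $m=\lceil C^2/(\sqrt\epsilon-\sqrt{\epsilon_n})^2\rceil$. In case 1, $m=O_\gamma(1/\epsilon)=O_\gamma(L^2)$. Thus Theorem 3 applies once $n$ exceeds a constant depending on $\gamma$, and it gives the ratio $1+\epsilon$. For smaller $n$, both $n$ and $1/\epsilon$ are bounded in terms of $\gamma$, and the deterministic algorithm of Section 4 takes $O_\gamma(d)$ time. □

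## 4. A Linear Time $(1+\epsilon)$-Approximation for Case 2

The algorithm of this section works for every $\epsilon\in(0,1)$ and $n\ge8$. It maintains a ball containing $x^*$ and shrinks it by a large factor in each $O(nd)$ time stage. We will use the fact that $2/(L-2)\le26$ for $n\ge8$.

### 4.1. The Initial Ball

Let $\mu$ be the mean of $P$, and relabel so that $p_n$ is farthest from $\mu$. In $O(nd)$ time we compute

$$x_0=\frac1{n-1}\sum_{i<n}p_i,\qquad V=\sum_{i<n}\|p_i-x_0\|^2,\qquad\sigma=\sqrt{V/n}.$$

If $V=0$, then $f(x_0)=0$ and we are done. Assume $V>0$. The next two lemmas show that the single length $\sigma$ controls both the initial error and the precision required. This is why the spread plays no role.

**Lemma 9.** $\|x_0-x^*\|\le26\sigma$.

*Proof.* Let $r_i=\|x_0-p_i\|$. Since $\sum_{i<n}(x_0-p_i)=0$, subtracting a common constant from the first $n-1$ weights does not change $G(x_0)$. Hence

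$$G(x_0)=\sum_{i<n}\log\frac{\sigma^2}{r_i^2}\,(x_0-p_i)+\log\Big(1+\frac V{r_n^2}\Big)(x_0-p_n).$$

By Lemma 3,

$$\|G(x_0)\|\le\lambda\sum_{i<n}\Big(\sigma+\frac{r_i^2}\sigma\Big)+\sqrt V\le(2\lambda n+\sqrt n)\sigma\le2n\sigma.$$

Now apply (4). □

**Lemma 10.** *The function $\log f$ is $(8L/\sigma)$-Lipschitz on $\mathbb{R}^d$. Consequently, every $x$ with $\|x-x^*\|\le\epsilon\sigma/(16L)$ is a $(1+\epsilon)$-approximation.*

*Proof.* If $p_j$ is deleted, the sum of squared distances from the remaining points to their mean is $S(\mu)-\frac n{n-1}\|p_j-\mu\|^2$. This is smallest for $j=n$, where it equals $V$.

Fix $x$, and write $r_i=\|x-p_i\|$ and $S=S(x)$. Let $r_j$ be the largest distance and $R=S-r_j^2$. By the preceding observation and Lemma 2, $R\ge V$. Every $i\ne j$ has $r_i^2\le\min\{R,S/2\}$, so $f(x)\ge R\log\max\{2,S/R\}$. Now $\max\{2,z\}^2\ge1+z$ for $z\geq 0$, and $R\log(1+S/R)$ increases with $R$ for fixed $S$. Thus

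$$f(x)\ge V\log2\qquad\text{and}\qquad f(x)\ge\tfrac12V\log(1+S/V). \tag{6}$$

If $r_i\ge\sigma$, then $w_ir_i\le w_ir_i^2/\sigma$. Otherwise,

$$w_ir_i=r_i\log(S/\sigma^2)+r_i\log(\sigma^2/r_i^2)\le\sigma\big(\log(S/\sigma^2)+1\big).$$

Summing these bounds and using (6) and $L\ge2$, we get

$$\sigma\|G(x)\|\le f(x)+V\big(\log(S/V)+L+1\big)\le\big(3+\tfrac32(L+1)\big)f(x)\le4Lf(x).$$

So $\|\nabla\log f\|=2\|G\|/f\le8L/\sigma$. The last claim follows from $e^{\epsilon/2}\le1+\epsilon$. □

### 4.2. Shrinking the Ball

Suppose we know $a$ and $\rho>0$ with $\|a-x^*\|\le\rho$, and we want to reduce $\rho$ by a factor $q\in[2,n]$. Let $B$ be the closed ball of radius $2\rho$ around $a$, and set

$$\tau=\frac\rho{52q},\qquad D=4\log(1+104q),\qquad M=W_\tau(a)+nD,\qquad\theta=\frac{2D+2}{2D+L}. \tag{7}$$

Since $D=O(L)$ and $n\ge8$, the gap $1-\theta=(L-2)/(2D+L)$ is at least a positive absolute constant. By (4), Lemma 5 and $G(x^*)=0$,

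$$\|x_\tau^*-x^*\|\le26\tau=\frac\rho{2q}. \tag{8}$$

In particular $x_\tau^*\in B$.

**Lemma 11.** *Let $T(x)=x-G_\tau(x)/M$. For every $x\in B$,*

$$\|T(x)-x_\tau^*\|\le\theta\|x-x_\tau^*\|,\qquad(1-\theta)\|x-x_\tau^*\|\le\frac{\|G_\tau(x)\|}M\le\|x-x_\tau^*\|.$$

*Proof.* The function $\sqrt{s_{i,\tau}}$ is $1$-Lipschitz and at least $\tau$. So for $x\in B$,

$$\Big|\log\frac{s_{i,\tau}(x)}{s_{i,\tau}(a)}\Big|\le2\log\Big(1+\frac{2\rho}\tau\Big)=\frac D2. \tag{9}$$

The same bound then holds for the sum $S_\tau$. Hence $|W_\tau(x)-W_\tau(a)|\le nD$, that is, $W_\tau(x)\le M\le W_\tau(x)+2nD$. By (2) and (3), every eigenvalue of $J_\tau(x)/M$ is at most $1$ and at least

$$\frac{W_\tau(x)-2n}{W_\tau(x)+2nD}\ge\frac{L-2}{L+2D}=1-\theta.$$

Integrating along the segment from $x_\tau^*$ to $x$ gives $G_\tau(x)/M=H(x-x_\tau^*)$, where $H$ is symmetric and $(1-\theta)I\preceq H\preceq I$. All the claims follow. □

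Evaluating $G_\tau$ exactly takes $O(nd)$ time. To obtain a cheaper estimate, write

$$G_\tau(x)=G_\tau(a)+W_\tau(a)(x-a)+n\log\frac{S_\tau(x)}{S_\tau(a)}\,(x-\mu)+\sum_ib_i(x), \tag{10}$$

where

$$b_i(x)=\log\frac{s_{i,\tau}(a)}{s_{i,\tau}(x)}\,(x-p_i).$$

Let $\hat G(x)$ be obtained from (10) by replacing the last sum with $n$ times the average of $b_i(x)$ over $m$ independent uniform indices. By Lemma 2, $S_\tau(x)=S(\mu)+n\|x-\mu\|^2+n\tau^2$. So after $O(nd)$ preprocessing, $\hat G(x)$ costs $O(md)$ time.

**Lemma 12.** *For $x\in B$, we have $\mathbb{E}\hat G(x)=G_\tau(x)$ and $\mathbb{E}\|\hat G(x)-G_\tau(x)\|^2\le4\rho^2M^2/m$.*

*Proof.* Unbiasedness is immediate. Since $M\ge nD$, the variance bound follows once we show $\|b_i(x)\|\le2\rho D$.

Put $h=\sqrt{s_{i,\tau}(x)}$ and $h'=\sqrt{s_{i,\tau}(a)}$. Then $\|x-p_i\|\le h$ and $|h-h'|\le2\rho$. If $h\le4\rho$, the claim follows from (9). Otherwise $\min\{h,h'\}\ge h/2$, so $|\log(h'^2/h^2)|\le8\rho/h$ and $\|b_i(x)\|\le8\rho\le2\rho D$. □

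---

**Algorithm 2** High accuracy truth discovery

**Input:** $P$, $\epsilon$, and a mode, either *exact* with $q=L$ or *sampled* with $q=n^{1/3}$.

1. Compute $x_0$ and $\sigma$. If $\sigma=0$, output $x_0$. Otherwise set $a=x_0$ and $\rho=26\sigma$.
2. While $\rho>\epsilon\sigma/(16L)$, perform the following stage.
   - (a) Compute the parameters (7), $k=\Big\lceil\frac{\log(8q/(1-\theta))}{\log(1/\theta)}\Big\rceil$ and $m=\Big\lceil\frac{64q^2}{(1-\theta)^3}\Big\rceil$.
   - (b) Starting from $x=a$, replace $x$ by the projection of $x-g/M$ onto $B$, and do this $k$ times. In exact mode $g=G_\tau(x)$. In sampled mode $g=\hat G(x)$, with fresh samples each time.
   - (c) If $\|G_\tau(x)\|>M(1-\theta)\rho/(2q)$, return to (b). Otherwise set $a=x$ and $\rho=\rho/q$.
3. Output $a$.

---

**Theorem 4.** *Algorithm 2 always outputs a $(1+\epsilon)$-approximation. Its sampled and exact modes achieve the two time bounds of Theorem 1(b).*

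*Proof.* We first show that $\|a-x^*\|\le\rho$ holds throughout. Initially this is Lemma 9. If $x$ passes the test in step 2(c), Lemma 11 gives $\|x-x_\tau^*\|\le\rho/(2q)$. Together with (8), this yields $\|x-x^*\|\le\rho/q$. The invariant is preserved, and Lemma 10 proves correctness.

By Lemma 11, the test is passed whenever

$$\|x-x_\tau^*\|\le\frac{(1-\theta)\rho}{2q}. \tag{11}$$

Also, $\theta^k\le(1-\theta)/(8q)$, and projection onto $B$ does not increase the distance to $x_\tau^*$.

*Exact mode.* After step 2(b), the distance to $x_\tau^*$ is at most $2\rho\theta^k$, so (11) holds. Here $\theta=O(L^{-1}\log L)$, and $\theta$ is bounded away from $1$. Hence $\log(1/\theta)=\Omega(\log L)$ and $k=O(1)$. A stage takes $O(nd)$ time.

*Sampled mode.* Let $\beta_j$ be the expected squared distance to $x_\tau^*$ after $j$ steps. The error of $\hat G$ has conditional mean zero, so Lemmas 11 and 12 give $\beta_{j+1}\le\theta^2\beta_j+4\rho^2/m$. Therefore

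$$\beta_k\le4\rho^2\Big(\theta^{2k}+\frac1{m(1-\theta)}\Big)\le\frac12\Big(\frac{(1-\theta)\rho}{2q}\Big)^2.$$

By Markov's inequality, (11) holds with probability at least $1/2$. A stage thus needs at most two attempts in expectation. Here $k=O(L)$ and $m=O(n^{2/3})$, so an attempt takes $O(nd+kmd)=O(nd)$ time.

In both modes the number of stages is

$$\Big\lceil\frac{\log(416L/\epsilon)}{\log q}\Big\rceil=O\Big(1+\frac{\log(1/\epsilon)}{\log q}\Big).$$

Substituting the two values of $q$ completes the proof. □

## 5. Lower Bounds on the Time Complexity

We view the input as an $n\times d$ matrix and count the entries read. Let $e_1,\dots,e_d$ be the standard basis. Call two instances *incompatible* if no point is a $(1+\epsilon)$-approximation for both. We use a standard indistinguishability argument.

**Lemma 13.** *Suppose $A_1,\dots,A_N$ are each incompatible with $A$, and differ from $A$ on pairwise disjoint sets of entries. Then any algorithm with success probability at least $2/3$ on every input reads at least $N/3$ entries of $A$ in expectation.*

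*Proof.* Let $\pi_l$ be the probability that the algorithm, run on $A$, reads an entry of the $l$-th set. With probability at least $2/3-\pi_l$, it succeeds on $A$ without reading such an entry. With the same random choices it gives the same output on $A_l$, and fails there. Hence $\pi_l\ge1/3$. Now sum over $l$. □

The hard instance for case 2 asymptotically attains equality in the second inequality of Lemma 3. Its optimum is about $2\lambda/L$ away from its mean, and one huge entry anywhere in the matrix moves the optimum back to the mean.

**Theorem 5.** *In case 2, for $n$ sufficiently large in terms of $\gamma$, any algorithm with success probability at least $2/3$ reads at least $nd/3$ entries in expectation on some input.*

*Proof.* Let $t_0$ maximize $t/\cosh t$. Put $k=\lfloor n/(1+e^{2t_0})\rfloor$ and $t=\frac12\log\frac{n-k}k$, so that $t\to t_0$. The instance $A$ has $k$ points at $e^te_1$ and $n-k$ points at $-e^{-t}e_1$. Since

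$$ke^t=(n-k)e^{-t}=\sqrt{k(n-k)}=\frac n{2\cosh t},$$

its mean is $0$ and $S(0)=n$. Consequently $Opt\le nL$, and

$$\|G(0)\|=\Big\|\sum_i\psi(p_i)\Big\|=\frac{2nt}{\cosh t}=(2\lambda-o(1))n.$$

By (4), $\|x^*\|=O(1/L)$. On the segment from $0$ to $x^*$, all distances to input points therefore lie between two positive constants, and so $W\le n(L+O(1))$ there. Integrating (3) along this segment gives

$$\|x^*\|\ge\frac{\|G(0)\|}{n(L+O(1))}=\frac{2\lambda-o(1)}L.$$

Let $K$ be the set of $(1+\epsilon)$-approximations for $A$. By (4), $K$ is compact and lies within distance $\sqrt{\epsilon L/(L-2)}$ of $x^*$. Since $\sqrt\epsilon\le\sqrt{1-\gamma}\,\lambda/L$, for large $n$ we get

$$\|x\|\ge\lambda/L\qquad\text{for all }x\in K. \tag{12}$$

Fix any entry $(i,j)$. Replace it by a large number $Z$, and let $f^Z$ be the objective of the new instance. Put $h(x)=\sum_{l\ne i}\|x-p_l\|^2$. This function is minimized at $\mu_i=-p_i/(n-1)$, where $\|\mu_i\|=O(1/n)$ and $0<h(\mu_i)\le n$. By Lemma 2 and (12), for large $n$ and all $x\in K$,

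$$\frac{h(x)}{h(\mu_i)}\ge1+\frac{n-1}n\Big(\frac\lambda L-O\Big(\frac1n\Big)\Big)^2\ge1+\Big(1-\frac\gamma2\Big)\epsilon_n>1+\epsilon. \tag{13}$$

Now keep $n$ and $d$ fixed and let $Z\to\infty$. Write $s(x)$ for the squared distance from $x$ to the modified point, and $s_l(x)=\|x-p_l\|^2$. Then

$$f^Z=h\log(h+s)-\sum_{l\ne i}s_l\log s_l+s\log(1+h/s).$$

On the compact set $K\cup\{\mu_i\}$, we have $s/Z^2\to1$ uniformly. The middle sum is bounded there, and the last term lies in $[0,h]$. Thus $f^Z/\log Z^2\to h$ uniformly on this set.

By (13), a large enough $Z$ gives $f^Z(x)>(1+\epsilon)f^Z(\mu_i)$ for all $x\in K$. The new instance is then incompatible with $A$. Since $(i,j)$ was arbitrary, Lemma 13 applies with $N=nd$. □

**Theorem 6.** *Let $n$ be sufficiently large. For $\epsilon_n\le\epsilon<1$, any algorithm with success probability at least $2/3$ reads $\Omega(d/\epsilon)$ entries in expectation on some input. For $\epsilon\le1/2$, any deterministic algorithm reads at least $nd/2$ entries on some input.*

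*Proof.* Let $A$ be the zero matrix. Its only $(1+\epsilon)$-approximation is $0$. Change $k=\alpha n$ entries of column $j$ to $1$, and let $f$ be the new objective. Then $f(0)=k\log k$.

First let $\epsilon_n\le\epsilon\le1/5$ and $k=\lceil2\epsilon n\rceil$, so that $2\epsilon\le\alpha\le1/2$. Direct substitution gives

$$\begin{aligned}f(\alpha e_j)&=k(1-\alpha)\Big(\log k+(1-\alpha)\log\frac1{1-\alpha}+\alpha\log\frac{1-\alpha}{\alpha^2}\Big)\\&\le k(1-\alpha)\Big(\log k+\alpha\Big(1+2\log\frac1\alpha\Big)\Big).\end{aligned}$$

Here $\log(1/\alpha)=O(\log L)$ and $\log k=L-O(\log L)$. So for large $n$,

$$f(\alpha e_j)\le(1-\alpha)(1+\alpha/2)f(0)\le(1-\epsilon)f(0).$$

The modified instance is therefore incompatible with $A$. There are $d\lfloor n/k\rfloor=\Omega(d/\epsilon)$ disjoint modifications of this kind, and Lemma 13 applies.

For $\epsilon>1/5$, take $k=n$. The only approximation for the modified instance is $e_j$, and Lemma 13 gives the bound $d/3=\Omega(d/\epsilon)$.

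Finally, suppose a deterministic algorithm reads fewer than $nd/2$ entries of $A$. Some column $j$ has $k>n/2$ unread entries. If we change them to $1$, the algorithm still outputs $0$. But $f(0)>\frac n2\log\frac n2$ and $f(e_j/2)=nL/4$, so its approximation ratio exceeds $3/2$ when $n\ge16$. □

Theorems 5 and 6 prove Theorem 1(c).

**Remark 1.** The threshold is asymptotic in $n$, and we have not optimized the other constants. Our bounds leave open the randomized complexity in the window $\epsilon=(1\pm o(1))\epsilon_n$ and for $\epsilon=n^{-\omega(1)}$. They also leave open whether inverse polynomial accuracy is possible in deterministic $O(nd)$ time.

## 6. Appendix

### 6.1. Proof of Corollary 1

The iteration is $x_{k+1}=x_k-G(x_k)/W(x_k)$. By Lemmas 1 and 2,

$$f(x_k)-f(x_{k+1})\ge W(x_k)\|x_{k+1}-x_k\|^2=\|G(x_k)\|\,\|x_{k+1}-x_k\|. \tag{14}$$

So $f(x_k)$ is nonincreasing. If its limit is $Opt$, then $x_k\to x^*$ by (4).

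Suppose the limit is larger. Then the iterates stay away from $x^*$, and (4) gives $\|G(x_k)\|\ge c$ for some $c>0$. By (14) the step lengths are summable, so $x_k$ converges to a point $z$. Each step has length at least $c/W(x_k)$, which forces $W(x_k)\to\infty$. As $W$ is continuous outside $P$, the point $z$ is an input point.

Let $\delta_k=\|x_k-z\|$, which is positive by hypothesis. For this fixed instance, $W(x_k)=O(\log(1/\delta_k))$ as $k\to\infty$. Hence for all large $k$ the step length is at least $c/W(x_k)>2\delta_k$, and so $\delta_{k+1}>\delta_k$. This contradicts $\delta_k\to0$. □

### 6.2. At Most Seven Sources

Let $2\le n\le7$ and $k=\lceil1/\epsilon\rceil$. We claim that the mean of some multiset of $k$ input points is a $(1+\epsilon)$-approximation. This is clear if $x^*\in P$.

Otherwise the weights $w_i=w_i(x^*)$ are finite and positive, and $G(x^*)=0$ shows that $x^*$ is the corresponding weighted mean. Following the sampling argument of [8], draw $k$ points independently with probabilities $w_i/W$, where $W=\sum_iw_i$. Their mean $y$ satisfies $\mathbb{E}\|y-x^*\|^2=Opt/(kW)$. Lemmas 1 and 2 give $\mathbb{E}f(y)\le(1+1/k)Opt$, which proves the claim.

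There are at most $(k+1)^{n-1}=O(\epsilon^{-6})$ such multisets. Once the Gram matrix of $P$ has been computed in $O(d)$ time, each can be evaluated in $O(1)$ time. Choosing the best one takes $O(d+\epsilon^{-6})$ time in total.
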